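\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vl}{\boldsymbol{\ell}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\vlambda}{\boldsymbol{\lambda}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vzero}{\boldsymbol{0}}
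\newcommand{\vone}{\boldsymbol{1}}

\title{Approximating the Average Queue Size of\\ Uncontrolled Branching Networks is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A branching queueing network is a Jackson network in which a finished job may be replaced by several new ones. Br\'azdil and Kiefer showed that the stability of such networks can be decided in polynomial time, and proposed the long-run average queue size as the next quantity to study. We show that approximating this quantity is PSPACE-complete for stable networks without control. Polynomial space suffices for exponentially small relative error. On the other hand, there is $\epsilon>0$ such that approximation within a factor $2^{n^\epsilon}$, for $n$ queues, is PSPACE-hard. This holds even if all rates are $1$, all probabilities are $1/2$ or $1$, a job creates at most two new jobs, and every server is idle at least half of the time. The proof shows that queues without priorities, blocking or synchronization can evaluate a quantified Boolean formula. It also shows that finding an approximately optimal static scheduler is PSPACE-hard for networks with a single binary choice.
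\end{abstract}

\section{Introduction}

Two questions are asked of almost every queueing model: whether it is stable, and how long its queues are. For Jackson networks~\cite{Jackson} one system of linear equations answers both. The \emph{traffic equations} give the utilization $\rho_i$ of each server. The network is stable if all $\rho_i$ are below $1$, and then it holds $\sum_i\rho_i/(1-\rho_i)$ jobs on average.

To model parallel programs, Br\'azdil and Kiefer~\cite{BK} allowed a finished job to create several jobs, and a scheduler to influence which ones. They proved that the traffic equations still decide stability, and that a stabilizing static scheduler can be found by linear programming. They also showed that Jackson's product form is lost, and they named the long-run average queue size as the subject for further work.

\begin{example}[equal traffic, different queues]\label{ex:intro}
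Let all rates be $1$ and consider the rules
\[
0\xrightarrow{1/2}1\qquad 0\xrightarrow{1/2}\emptyset\qquad
1\xrightarrow{1/2}2,2\qquad 1\xrightarrow{1/2}\emptyset\qquad
2\xrightarrow{1}\emptyset ,
\]
where $0$ stands for the external source. Both servers have utilization $1/2$. In steady state, queue~$2$ receives a Poisson stream of pairs and holds $3/2$ jobs on average. If the two rules of queue~$1$ are replaced by $1\xrightarrow{1}2$, the traffic equations do not change, but queue~$2$ holds one job on average.
\end{example}

One might hope that Jackson's formula only needs a correction of this kind, at least up to a moderate factor. A branching network without control is, after all, a very restricted system. A server works whenever it has a job, and it cannot look at another queue. No job is blocked or waits for a partner. The descendants of a job do not depend on the state of the network. Adding jobs can only make queues longer.

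We show that no efficiently computable correction exists unless $\mathrm{P}=\mathrm{PSPACE}$. Our main theorem (Theorem~\ref{thm:main}) states that approximating the average queue size is PSPACE-hard, even within a factor $2^{n^\epsilon}$ for $n$ queues and a fixed $\epsilon>0$. The hard networks are of the same kind as the one in Example~\ref{ex:intro}: they have no control, unit rates, fair coins, binary branching, and utilizations at most $1/2$. So the hardness is due neither to heavy traffic nor to large numbers in the input. The networks do contain feedback, and one external job may have exponentially many descendants. We also prove a matching upper bound for all stable networks without control.

As a consequence, unless $\mathrm{NP}=\mathrm{PSPACE}$, every method that bounds the average queue size by a short, efficiently checkable certificate must lose a factor $2^{n^\epsilon}$ on some networks. This applies, for instance, to linear programs of polynomial size.

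The proof uses two operations that queues can perform. A queue with little spare capacity remembers the recent \emph{maximum} of the work waiting upstream, and merging two streams takes an \emph{average}. These operations suffice to evaluate a game against nature~\cite{Pap}. We represent the moves of the game by long-lived jobs that change state on widely separated time scales, so that the network visits the whole game tree by itself. The main difficulty is to obtain very precise signals from exponentially distributed durations. A feedback loop of two queues achieves this.

\emph{Related work.}
The classical hardness results for queueing networks rely on control or on state-dependent rules. Papadimitriou and Tsitsiklis~\cite{PT} proved that optimal control of closed multiclass networks is EXP-complete. Gamarnik~\cite{Gam} proved undecidability results for stationary distributions of constrained random walks, whose transitions depend on the set of empty coordinates. Gamarnik and Katz~\cite{GK} proved that stability is undecidable for a class of multiclass networks with priorities. For products of matrices in the max-plus algebra, which model synchronization, approximating growth rates is NP-hard~\cite{BGT}. None of these mechanisms is available in our networks.

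On the positive side, networks without product form have been analysed by decomposition~\cite{Whitt}, by linear programming bounds~\cite{BPT,KK}, and by perfect sampling~\cite{BC}. Dai, Glynn and Xu~\cite{DGX} show that generalized Jackson networks regain a product form in a heavy-traffic limit with separated time scales. Here separated time scales are the source of hardness. Our intermediate model is a stochastic fluid network, as studied by Kella and Whitt~\cite{KW}, and we use the reflection map of Harrison and Reiman~\cite{HR}. The upper bound builds on the Lyapunov function of~\cite{BK}.

\section{Preliminaries}

\emph{Vectors and Matrices.}
Vectors are row vectors and are compared componentwise. We write $\vone$ for the all-ones vector and $\norm{\vx}$ for the $1$-norm. For a nonnegative matrix $A$ of spectral radius less than $1$ we put $A^*:=\sum_{i\ge0}A^i=(I-A)^{-1}$. For a random variable $Z$ we put $\norm{Z}_4:=(\E Z^4)^{1/4}$. The size $|\cdot|$ of an object is the length of its description, with rationals written in binary.

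\smallskip\noindent
\emph{Networks.}
A \emph{purely stochastic branching network} $\Net$ has queues $1,\dots,n$, an arrival rate $\mu_0$, and service rates $\vmu=(\mu_1,\dots,\mu_n)$. All rates are positive rationals. For each $i\in\{0,\dots,n\}$ there is a rational \emph{production distribution} on multisets of at most $K$ jobs. At rate $\mu_0$, a multiset drawn from distribution $0$ is added to the queues. A nonempty queue $i$ removes one of its jobs at rate $\mu_i$ and adds a multiset drawn from distribution~$i$. This defines a Markov chain $\vx(t)$ on $\N^n$ with $\vx(0)=\vzero$. Queues that can never receive a job are deleted.

Let $A_{ij}$ be the expected number of $j$-jobs created by a service at $i$, and let $\alpha_j$ be the rate of external $j$-jobs. By~\cite{BK}, the network is \emph{stable} (positive recurrent) if and only if the traffic equations $\vlambda=\valpha+\vlambda A$ have a solution with $\vzero\le\vlambda<\vmu$. In that case $A^*$ exists, queue $i$ has \emph{utilization} $\lambda_i/\mu_i$, and the stationary distribution $\pi$ has finite moments. The \emph{average queue size} is
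\[
J(\Net):=\sum_{\vx}\pi(\vx)\norm{\vx}.
\]
We call a network \emph{fair} if $\mu_0=\dots=\mu_n=1$, $K=2$, all nonzero production probabilities are $1/2$ or $1$, and it is stable with all utilizations at most $1/2$.

In a \emph{controlled} network a queue may offer several production distributions, called actions. A \emph{static scheduler} fixes a probability distribution on the actions and thereby yields a purely stochastic network.

\smallskip\noindent
\emph{Reflection.}
We use the following result (\cite{HR}; see also \cite[Chapter~7]{CY}). Let $A\ge0$ have spectral radius less than $1$, and let $\vf$ be a right-continuous path with left limits and $\vf(0)=\vzero$. There is a unique nondecreasing $\vl$ with $\vl(0)=\vzero$ such that
\[
\vz(t):=\vf(t)+\vl(t)(I-A)\ge\vzero
\]
and $\ell_i$ increases only when $z_i=0$. It is the least nonnegative nondecreasing path that keeps $\vz$ nonnegative, and it satisfies
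\[
\ell_i(t)=\sup_{s\le t}\Big(\sum_j\ell_j(s)A_{ji}-f_i(s)\Big).
\]
We call $\vz$ the \emph{reflection} of $\vf$. By the last formula, changing every coordinate of $\vf$ by at most $\Delta$ on $[0,t]$ changes $\vl$ by at most $\Delta\vone A^*$ on $[0,t]$.

\smallskip\noindent
\emph{Fluid systems.}
A \emph{fluid system} $\F$ has finitely many \emph{nodes} with service rates $\vmu>\vzero$, and a matrix $A\ge0$ with row sums at most $2$ and spectral radius less than $1$. It is driven by finitely many independent \emph{tokens}. A token is a finite continuous-time Markov chain with an initial state and an absorbing state \emph{dead}, which is reachable from all states. In each live state the token pours fluid into the nodes at given nonnegative rates. All numbers in $\F$ are dyadic rationals.

Let $\valpha(t)$ be the total pouring rate at time $t$. The vector $\vz(t)$ of \emph{contents} is the reflection of $\int_0^t\valpha-t\vmu(I-A)$, and the \emph{cost} of the system is
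\[
C(\F):=\E\int_0^\infty\norm{\vz(t)}\,dt .
\]
The amount processed by time $t$ is $t\vmu-\vl(t)$. It is nondecreasing, because $\vl$ is minimal, and it is at most $(\int_0^t\valpha)A^*$, because $\vz\ge\vzero$. While $\vz\ne\vzero$, some node works at full rate. Hence, if the last token dies at time $\zeta^*$, then
\begin{equation}\label{eq:crude}
\norm{\vz(t)}\le2^{\poly(|\F|)}\zeta^*\ \text{ for all }t,\qquad
\vz(t)=\vzero\ \text{ for }t\ge2^{\poly(|\F|)}\zeta^* .
\end{equation}

\smallskip\noindent
\emph{Workloads.}
The vector of \emph{workloads} is $\vw(t):=\vz(t)A^*$. Thus $w_i$ is the amount that node $i$ will have to process on account of the fluid now present. Putting $\vv(t):=\valpha(t)A^*-\vmu$, we have
\[
\vw(t)=\int_0^t\vv+\vl(t),\qquad z_i=w_i-\sum_jw_jA_{ji}.
\]
In words, $w_i$ moves with \emph{velocity} $v_i$, and is pushed up just enough to stay above its \emph{floor} $\sum_jw_jA_{ji}$.

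We will specify systems by floors and velocities. This is possible for every velocity of the form $\vv=\sum_k\vv^{(k)}(s_k)$, where $s_k$ is the state of token~$k$. Indeed, let token $k$ pour at the rates $\vv^{(k)}(s_k)(I-A)+\beta\vone$, where $\beta>0$ is large enough to make them nonnegative, and let $\vmu$ be $\beta\vone A^*$ times the number of tokens. Then the velocities are as required for as long as all tokens are alive.

\begin{example}[a queue remembers a maximum]\label{ex:peak}
A node with constant velocity $-\sigma\le0$ and floor $W(t)$ has workload
\[
\sup_{s\le t}\big(W(s)-\sigma(t-s)\big).
\]
We call such a node a \emph{detector}.
\end{example}

\section{Results}

\begin{theorem}\label{thm:main}\
\begin{enumerate}
\item There is $\epsilon>0$ such that the following problem is PSPACE-hard. Given a fair network $\Net$ with $n$ queues and a positive integer $H$, distinguish $J(\Net)\le H$ from $J(\Net)>2^{n^\epsilon}H$.
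\item Given a stable purely stochastic branching network $\Net$ and $b\in\N$, one can compute $J(\Net)$ with relative error at most $2^{-b}$ in space polynomial in $|\Net|$ and $b$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
There is $\epsilon>0$ for which the following hold.
\begin{enumerate}
\item Unless $\mathrm{NP}=\mathrm{PSPACE}$, no sound system of certificates of polynomial size, checkable in polynomial time, certifies for every fair network an upper bound on $J(\Net)$ that is at most $2^{n^\epsilon}J(\Net)$. The same holds for lower bounds that are at least $2^{-n^\epsilon}J(\Net)$.
\item It is PSPACE-hard to compute a static scheduler whose average queue size is at most $2^{n^\epsilon}$ times that of the best static scheduler. This holds even if only one queue has a choice, it has two actions, and all static schedulers are stabilizing.
\end{enumerate}
\end{corollary}

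The proof has three parts. In Section~\ref{sec:fluid} we construct a fluid system whose cost reveals the truth value of a quantified Boolean formula (Proposition~\ref{prop:fluid}). This is the main step. In Section~\ref{sec:fair} we reproduce the cost of an arbitrary fluid system in a fair network (Proposition~\ref{prop:fair}). Together they give the lower bound and the corollary. Section~\ref{sec:upper} proves the upper bound. Four probabilistic estimates are proved in the appendix.

\subsection{Evaluating formulas with fluid}\label{sec:fluid}

It is PSPACE-complete~\cite{SM} to decide the truth of a formula
\[
\Phi=\forall X_1\,\exists Y_1\cdots\forall X_m\,\exists Y_m\ \ C_1\wedge\dots\wedge C_c ,
\]
where each clause has three literals. We may assume that $m\ge1$ and that $c\ge2$ is a power of two. Let $R:=16^{c_0(m+c)}$, where $c_0$ is a sufficiently large integer constant.

\begin{proposition}\label{prop:fluid}
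From $\Phi$ one can compute in polynomial time a fluid system $\F$ and a positive integer $H_0$ such that $C(\F)\le H_0$ if $\Phi$ is true, and $C(\F)\ge\sqrt R\,H_0$ if $\Phi$ is false.
\end{proposition}

Add a new variable $X_0$ as a fourth literal to every clause. Let $\varphi_m(X_0,X_1,Y_1,\dots,X_m,Y_m)$ be the fraction of satisfied clauses, and define, for $k=m,\dots,1$,
\begin{equation}\label{eq:game}
\varphi_{k-1}:=\frac12\sum_{X_k\in\{0,1\}}\ \max_{Y_k\in\{0,1\}}\varphi_k .
\end{equation}
All these functions take values in $[0,1]$, and $\varphi_0(1)=1$. By induction, $\varphi_0(0)=1$ if $\Phi$ is true, and $\varphi_0(0)\le1-2^{-m}/c$ otherwise.

We first build the \emph{core} of $\F$, in which a combination of workloads follows $\varphi_0(X_0)$. Afterwards we attach a node that compares $\varphi_0(0)$ with $\varphi_0(1)$. The parameters are
\[
d_k:=R^{-6k-1}\quad(0\le k\le m),\qquad
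\nu:=R^4/d_m,\qquad h:=\nu^{-4},\qquad M:=\nu^6 .
\]
Here $d_k$ is the time allowed for computing $\varphi_k$.

\smallskip\noindent
\emph{Tokens.}
There are $m+2$ tokens.
\begin{itemize}
\item Token $0$ holds $X_0$. It starts at $X_0=1$, moves to $X_0=0$ at rate $1$, and from there dies at rate $1$.
\item Token $k$, for $1\le k\le m$, holds $(X_k,Y_k)$. It runs through the cycle $(0,0),(1,0),(0,1),(1,1)$ and moves at rate $1/(R^3d_k)$. Note that \emph{every move changes $X_k$}.
\item The \emph{clock} holds a bit $\chi$, initially $0$, which flips at rate $\nu$. A \emph{tick} is a maximal interval with $\chi=1$. We write $\xi_j/\nu$ for the length of the $j$th tick, so the $\xi_j$ are independent and exponential with mean $1$.
\end{itemize}
Each token other than token $0$ dies at rate $R^{-9}$, whatever its state. Until the proof of Proposition~\ref{prop:fluid} we consider the runs obtained by \emph{omitting all transitions to dead}.

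\smallskip\noindent
\emph{Meters.}
A \emph{term} is a conjunction of literals. A \emph{meter} for a term, with \emph{speed} $r$, consists of two nodes $a,b$. Put $\eta:=r/\nu$, and let $u(t)$ be the number of literals of the term that are false at time $t$. The floors and velocities are
\[
\begin{array}{c|c|c}
\text{node}&\text{floor}&\text{velocity}\\ \hline
a&(1-\eta)\,w_b&r-M(1-\chi+u)\\
b&w_a&-M(\chi+u)
\end{array}
\]
The \emph{reading} of the meter is $g:=w_b$. We will see that it drops to $0$ almost at once when the term becomes false, and approaches $1$ on the time scale $1/r$ while the term is true.

A clause $l_1\vee\dots\vee l_4$ is the disjunction of the four mutually exclusive terms $\neg l_1\wedge\dots\wedge\neg l_{i-1}\wedge l_i$. For each of these $4c$ terms we take a meter of speed $R/d_m$. Let $W_m(t)$ be the sum of their readings divided by $c$.

\smallskip\noindent
\emph{Quantifiers.}
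For $k=m,\dots,1$ and $j\in\{0,1\}$ we take a meter for the literal ``$X_k=j$'' with speed $1/(Rd_k)$, and call its reading $g_{k,j}$. We also take a detector with floor $W_k+g_{k,j}$ and velocity $-\sigma_k$, where $\sigma_k:=1/(R^5d_k)$. By Example~\ref{ex:peak} its workload is
\begin{equation}\label{eq:detector}
p_{k,j}(t)=\sup_{s\le t}\big(W_k(s)+g_{k,j}(s)-\sigma_k(t-s)\big).
\end{equation}
We put $W_{k-1}:=(p_{k,0}+p_{k,1})/2$, in analogy with~\eqref{eq:game}.

The summand $g_{k,j}$ serves two purposes. It makes the detector ignore the times at which $X_k\ne j$. Since it rises slowly, it also makes the detector ignore the outdated values of $W_k$ just after a move of token $k$.

This completes the core. All velocities are sums of functions of single tokens. The only cycles are those inside the meters, and each $\eta$ is a power of two with $\eta\le R^{-3}$. So $A^*$ exists and is dyadic. Each workload occurs in the floors with total coefficient at most $2$, so the row sums of $A$ are at most $2$.

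\medskip
We call a run \emph{regular} if it has the following properties on the time interval $[0,R]$.
\begin{enumerate}
\item[(R1)] The moves of the tokens are more than $h$ apart from each other and from time $0$.
\item[(R2)] For $1\le k\le m$ and each of the four states of token $k$, every interval of length $R^4d_k$ contains an interval of length $R^3d_k$ that the token spends in this state.
\item[(R3)] For each meter, every interval of length $R/r$ contains at least $L:=R/(4\eta)$ complete ticks. Moreover, for every tick $j$ that begins by time $R$,
\[
\sum_{i=0}^{j-1}\eta(1-\eta)^i\xi_{j-i}\le1+\frac1R,
\qquad\text{and}\qquad
\sum_{i=0}^{L-1}\eta(1-\eta)^i\xi_{j-i}\ge1-\frac1{2R}\quad\text{if }j\ge L .
\]
\end{enumerate}

\begin{lemma}\label{lem:regular}
A run is regular with probability $1-O(R^{-8})$.
\end{lemma}

We prove Lemma~\ref{lem:regular} in Appendix~\ref{app:regular}. On regular runs the analysis is deterministic.

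\begin{lemma}\label{lem:meter}
The reading of a meter of speed $r$ increases at rate at most $r$. In a regular run the following hold for $t\le R$.
\begin{enumerate}
\item[(a)] If the term is false throughout $[\max(0,t-h),t]$, then $g(t)=0$. In particular, $g=0$ at every moment when the term becomes true.
\item[(b)] $g(t)\le1+1/R$.
\item[(c)] If $t\ge R/r$ and the term is true throughout $[t-R/r,t]$, then $g(t)\ge1-1/R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The workloads are Lipschitz functions with $0\le(1-\eta)w_b\le w_a\le w_b$. Where $w_b>w_a$, node $b$ is not pushed, so $g'=v_b$. Where $w_b=w_a>0$, node $a$ is not pushed, so $g'=v_a$ almost everywhere. This gives $g'\le r$, and hence $g\le rR\le Mh/2$ on $[0,R]$.

While the term is false, both velocities are at most $-M/2$. So $g$ decreases at least at rate $M/2$ until it is $0$, which takes time at most $h$. With (R1) this proves~(a).

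Now consider a maximal interval in which the term is true. It begins with $w_a=w_b=0$. There are two kinds of phases, and by (R1) each completed phase lasts longer than $h$.
\begin{itemize}
\item While $\chi=0$, the workload $w_b$ is constant. The workload $w_a$ falls to $(1-\eta)w_b$ within time $h$ and stays there.
\item While $\chi=1$, the workload $w_a$ rises at rate $r$. The workload $w_b$ meets $w_a$ within time $h$ and then rises with it.
\end{itemize}
Suppose that a tick of length $\xi/\nu$ begins with reading $\gamma$. Then it ends with reading
\[
\gamma^+=(1-\eta)\gamma+\eta\xi ,
\]
and during the tick the reading lies between $(1-\eta)\gamma$ and $\max(\gamma,\gamma^+)$. If the term becomes true during a tick, only the rest of that tick counts.

Unfolding this recursion, the reading at the end of tick $j$ is at most the first sum in (R3). This proves~(b). Under the hypothesis of (c), the term was true during the last $L$ complete ticks before $t$. So $g(t)\ge(1-\eta)(1-1/(2R))\ge1-1/R$.
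\end{proof}

By~\eqref{eq:detector}, a bound on the rate of increase of a detector's floor is also a bound for its workload. Hence each $W_k+g_{k,j}$ increases at rate at most
\begin{equation}\label{eq:rise}
\frac{4R}{d_m}+\sum_{i=1}^m\frac1{Rd_i}\le\nu .
\end{equation}

The next lemma says that the core evaluates the game. We write $\varphi_k(t)$ for the value of $\varphi_k$ at the states of tokens $0,\dots,k$ at time $t$, and we put $\delta_k:=2(m-k+1)/R$.

\begin{lemma}\label{lem:evaluate}
In a regular run the following hold for $0\le k\le m$ and $t\le R$.
\begin{enumerate}
\item[(i)] $0\le W_k(t)\le m-k+1+\delta_k$.
\item[(ii)] If $t\ge d_k$ and tokens $0,\dots,k$ keep their states during $[t-d_k,t]$, then
\[
|W_k(t)-(m-k)-\varphi_k(t)|\le\delta_k .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction on $k$.

Let $k=m$ and fix a clause. By (R1), at most two of its terms are true at some time in $[t-h,t]$. The other terms have reading $0$. If there are two, the later one has reading at most $\nu h\le1/R$. So the four readings add up to at most $1+2/R$, which gives~(i). Under the hypothesis of (ii), Lemma~\ref{lem:meter} shows that false terms have reading $0$ and true terms have reading within $1/R$ of $1$. This gives~(ii).

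Now assume the statement for some $k\ge1$. Part (i) for $k-1$ follows from~\eqref{eq:detector} and Lemma~\ref{lem:meter}(b). For (ii), suppose that tokens $0,\dots,k-1$ keep their states during $[t-d_{k-1},t]$. Fix $j\in\{0,1\}$. Let $\psi_j$ be the maximum over $Y_k$ of $\varphi_k$, given these states and $X_k=j$. By~\eqref{eq:game} it suffices to show
\begin{equation}\label{eq:goal}
|p_{k,j}(t)-P|\le\delta_k+2/R,\qquad\text{where }P:=m-k+1+\psi_j .
\end{equation}

\emph{Lower bound.}
By (R2), the interval $[t-R^4d_k,t]$ contains an interval of length $R^3d_k$ in which token $k$ is in a state with $X_k=j$ that attains $\psi_j$. Let $s$ be its right end. The induction hypothesis gives $W_k(s)\ge m-k+\psi_j-\delta_k$. Lemma~\ref{lem:meter}(c) gives $g_{k,j}(s)\ge1-1/R$. Finally $\sigma_k(t-s)\le1/R$. Inserting $s$ in~\eqref{eq:detector} gives the lower bound in~\eqref{eq:goal}.

\emph{Upper bound.}
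Times $s\le t-d_{k-1}/2$ contribute negative values to~\eqref{eq:detector}, since $\sigma_kd_{k-1}/2=R/2>m+3$. Next we claim that every $s\in[t-d_{k-1}/2-h,\,t]$ with $X_k(s)=j$ satisfies
\begin{equation}\label{eq:claim}
W_k(s)+g_{k,j}(s)\le P+\delta_k+1/R .
\end{equation}
If token $k$ keeps its state during $[s-d_k,s]$, this follows from (ii) for $k$ and Lemma~\ref{lem:meter}(b). Otherwise the literal ``$X_k=j$'' became true during this interval, because every move changes $X_k$. Then $g_{k,j}(s)\le d_k/(Rd_k)=1/R$, and~\eqref{eq:claim} follows from (i) for $k$.

It remains to consider $s\in[t-d_{k-1}/2,t]$ with $X_k(s)\ne j$. If $g_{k,j}(s)=0$, we use (i) for $k$. If not, Lemma~\ref{lem:meter}(a) provides $s'\in[s-h,s]$ with $X_k(s')=j$. Then~\eqref{eq:claim} holds at $s'$. By~\eqref{eq:rise} its left side grows by at most $\nu h\le1/R$ between $s'$ and $s$. This proves~\eqref{eq:goal}.
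\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fluid}]
From now on tokens die as specified. By~\eqref{eq:crude} the cost of the core is at most $2^{\poly(m+c)}$. Choose $q=\poly(m+c)$ such that this cost is at most $2^q/R$ and $2^q\ge R$.

Let $\bar\mu$ be the average of the service rates of the two detectors with $k=1$. Their velocity is $-\sigma_1=-R^2$. We append a chain of nodes $o_0,\dots,o_q$ to the core.
\begin{itemize}
\item Node $o_0$ receives half of the output of each of these two detectors.
\item For $i<q$, node $o_i$ has service rate $2^i\bar\mu$ and sends twice its output to $o_{i+1}$.
\item Node $o_q$ has service rate $2^q(\bar\mu+R)$. While token $0$ is alive, it pours into $o_q$ at rate $2^q(R+R^2)$.
\end{itemize}
The new nodes do not influence the core. For $i<q$ the inflow of $o_i$ never exceeds its service rate, so $o_i$ stays empty. Write $2^qy(t)$ for the content of $o_q$, and let $\zeta$ be the time at which token $0$ dies.

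The inflow of $o_q$ from the chain is at most $2^q\bar\mu$. So in every run $y$ increases at rate at most $R^2$ before $\zeta$. After $\zeta$ it decreases at rate at least $R$ until it is $0$. Hence
\begin{equation}\label{eq:always}
\int_0^\infty y(t)\,dt\le R^3\zeta^2 .
\end{equation}
While all tokens are alive we can be exact. A node with service rate $\mu_i$ and velocity $-R^2$ has processed $(\mu_i-R^2)t-w_i(t)$ by time $t$. So the total inflow of $o_q$ minus its total capacity is
\[
2^q\big((\bar\mu-R^2)t-W_0(t)+(R+R^2)t-(\bar\mu+R)t\big)=-2^qW_0(t),
\]
and therefore
\begin{equation}\label{eq:compare}
y(t)=\sup_{s\le t}W_0(s)-W_0(t).
\end{equation}

Let $G$ be the event that the run without deaths is regular, that $\zeta\le R$, and that no other token dies before $\zeta$. Its complement has probability $O(R^{-8})$. By~\eqref{eq:always} and the Cauchy--Schwarz inequality, the complement contributes $O(1/R)$ to $\E\int y$.

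Suppose that $\Phi$ is true, so that $\varphi_0(0)=\varphi_0(1)=1$. On $G$, Lemma~\ref{lem:evaluate} and~\eqref{eq:compare} give $y\le m+2$ on $[0,\zeta]$. They also give $y\le2\delta_0$ there, except on two intervals of length $d_0=1/R$. After $\zeta$ the node empties within time $(m+2)/R$. Thus $\E\int y=O(m^2/R)$.

Suppose that $\Phi$ is false. With probability at least $e^{-2}-O(R^{-8})$, the event $G$ occurs and token $0$ spends more than one time unit in each live state. Then $W_0$ reaches $m+1-\delta_0$ during the first state. During the second state it is at most $m+1-2^{-m}/c+\delta_0$ for at least half a time unit. Thus $\E\int y=\Omega(2^{-m}/c)$.

By the choice of $R$ and $q$, the proposition holds with $H_0:=2^qR^{-3/4}$.
\end{proof}

\subsection{From fluid systems to fair networks}\label{sec:fair}

A fluid system runs only once, and it may contain very large and very small numbers. We now remove both features.

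\begin{proposition}\label{prop:fair}
From a fluid system $\F$ one can compute in polynomial time a fair network $\Net$ and a positive integer $\kappa$ such that $|J(\Net)/\kappa-C(\F)|\le1$.
\end{proposition}

Let $\Lambda=2^{\poly(|\F|)}$ be a power of two that exceeds $1$, every service rate, and the sum of all pouring and transition rates. Let $B$ be a power of two, at least a suitable polynomial in $|\F|$, and put
\[
Q:=2^{B/2},\qquad U:=B\Lambda Q .
\]
One unit of fluid will correspond to $Q$ jobs, and one unit of time in $\F$ to $U$ units of time in $\Net$. In this subsection $\Gamma$ denotes a quantity, possibly different at each occurrence, that is bounded by $2^{\poly(|\F|)}B^{O(1)}$.

Consider a distribution on multisets of at most two jobs whose probabilities are multiples of $2^{-B}$. A \emph{sampler} for it is a network of unit-rate queues arranged in $B$ layers. The first layer is a single \emph{entry queue}. A job crosses the layers one by one, tossing a fair coin at each service, and its last service produces a multiset with the given distribution. To build a sampler, read the $B$ coins as a binary number and compare it with the cumulative probabilities. A queue has to record either a prefix of one of these thresholds or an outcome that is already determined. So the size of the sampler is polynomial in $B$ and the number of outcomes.

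The network $\Net_0$ consists of the following parts.
\begin{itemize}
\item For each node $i$ there is a sampler with entry queue $i$. With probability $1-\mu_i/(B\Lambda)$ it returns the job to $i$. Otherwise it makes two independent trials, each of which yields a $j$-job with probability $A_{ij}/2$ and nothing with the remaining probability.
\item For each live state $s$ of each token there is a sampler with entry queue $s$. If $s$ pours into $i$ at rate $\alpha_i(s)$, the sampler produces $\{s,i\}$ with probability $\alpha_i(s)/\Lambda$. If the token moves from $s$ to $s'$ at rate $\omega$, the sampler produces $\{s'\}$ with probability $\omega/(\Lambda Q)$; here $\{\text{dead}\}$ means the empty set. With the remaining probability it produces $\{s\}$.
\item A chain of unit-rate queues splits a \emph{start job} into one job for the initial state of each token.
\end{itemize}
Since $B$ is large, all these probabilities are multiples of $2^{-B}$.

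A \emph{family} consists of a start job and all its descendants. Let $Z$ be the number of jobs in a family. Let $C_{\mathrm{fam}}$ be the expectation of $\int_0^\infty\norm{\vx(t)}dt$ when one family is alone in $\Net_0$.

\begin{lemma}\label{lem:family}
We have $\norm{Z}_4\le\Gamma Q$ and $|C_{\mathrm{fam}}/(UQ)-C(\F)|\le\Gamma Q^{-1/5}$.
\end{lemma}

\begin{lemma}\label{lem:light}
Let start jobs arrive at $\Net_0$ as a Poisson process of rate $0<\theta\le Q^{-3/2}$. Then the network is stable with all utilizations at most $1/2$, and its average queue size $J_\theta$ satisfies
\[
|J_\theta/\theta-C_{\mathrm{fam}}|\le\Gamma Q^{7/4}.
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{app:family} and~\ref{app:light}.

\begin{proof}[Proof of Proposition~\ref{prop:fair}]
Let the external source have rate $1$ and create a job with probability $1/2$. Send this job through a chain of $3B/4-1$ unit-rate queues, each of which passes it on with probability $1/2$. A job that survives becomes a start job of $\Net_0$. Call the resulting network $\Net$.

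By Burke's theorem~\cite{Burke}, the output of a stationary M/M/1 queue is a Poisson process. So in steady state the start jobs form a Poisson process of rate $\theta=Q^{-3/2}$, and the chain holds at most $\sum_{i\ge1}1/(2^i-1)\le2$ jobs on average. By Lemma~\ref{lem:light}, $\Net$ is fair. With $\kappa:=\theta UQ=B\Lambda\sqrt Q$, the two lemmas give
\[
|J(\Net)/\kappa-C(\F)|\le2/\kappa+\Gamma Q^{-1/4}+\Gamma Q^{-1/5}.
\]
Since $Q=2^{B/2}$, the right side is at most $1$ for a suitable $B=\poly(|\F|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Apply Propositions~\ref{prop:fluid} and~\ref{prop:fair}, and put $H:=2\kappa H_0$. If $\Phi$ is true, then $J(\Net)\le H$. If $\Phi$ is false, then $J(\Net)\ge\sqrt R\,H/4$. We have $\sqrt R/4>2^{m+c}$, and the number $n$ of queues is polynomial in $m+c$. The claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
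Certificates for upper bounds would put the problem of Theorem~\ref{thm:main} in NP, and certificates for lower bounds would put it in coNP. Either implies $\mathrm{NP}=\mathrm{PSPACE}$.

For part 2, bring $\Phi$ and $\neg\Phi$ into the form of Section~\ref{sec:fluid}, padded to the same $m$ and $c$. Construct fluid systems $\F,\F'$ for them, and then networks $\Net_0,\Net_0'$, using the same values of $q$, $\Lambda$ and $B$. Use one input chain, followed by a unit-rate queue with two actions. One action creates a start job for $\Net_0$, and the other a start job for $\Net_0'$.

A static scheduler that takes the first action with probability $p$ splits the Poisson stream into streams of rates $p\theta$ and $(1-p)\theta$. By Lemmas~\ref{lem:family} and~\ref{lem:light} it is stabilizing, with average queue size
\[
\kappa\big(p\,C(\F)+(1-p)\,C(\F')+O(1)\big).
\]
Exactly one of the two formulas is true, so the optimum is $O(\kappa H_0)$. A scheduler that chooses the false formula with probability at least $1/2$ has average queue size $\Omega(\sqrt R\,\kappa H_0)$. So, for small enough $\epsilon$, a scheduler within a factor $2^{n^\epsilon}$ of the optimum has $p>1/2$ if and only if $\Phi$ is true.
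\end{proof}

\subsection{The upper bound}\label{sec:upper}

Let $\Net$ be any stable purely stochastic branching network. Rescale time so that $\mu_0+\dots+\mu_n=1$. Consider the discrete-time chain $\vx[t]$, with $\vx[0]=\vzero$, that in each step selects $i\in\{0,\dots,n\}$ with probability $\mu_i$. It performs an arrival if $i=0$, and a service at $i$ if queue $i$ is nonempty. This chain also has stationary distribution $\pi$.

\begin{lemma}\label{lem:converge}
For $t\ge1$ we have $\big|\E\norm{\vx[t]}-J(\Net)\big|\le\Gamma_0\,t^{-1/4}$. Here $\Gamma_0$ is a fixed polynomial in $n$, $K$, the largest entry of $A^*$, and $1/\min_i(\mu_i-\lambda_i)$.
\end{lemma}

We prove Lemma~\ref{lem:converge} in Appendix~\ref{app:converge}.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
The entries of $A^*$ and $\vlambda$ are rationals of polynomial size. Hence $\Gamma_0\le2^{\poly(|\Net|)}$, and $J(\Net)\ge\max_i\lambda_i/\mu_i\ge2^{-\poly(|\Net|)}$. By Lemma~\ref{lem:converge} it suffices to compute polynomially many bits of $\E\norm{\vx[2^k]}$ for some $k=\poly(|\Net|,b)$.

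In $2^k$ steps no queue grows beyond $K2^k$. So we may work with a finite stochastic matrix whose indices have polynomial length and whose entries are computable in polynomial time. As in Savitch's theorem~\cite{Sav}, we compute an entry of its $2^j$th power by summing over the middle state and recomputing the entries of the $2^{j-1}$th power when they are needed. The recursion has depth $k$. Each level multiplies the rounding error by at most a constant times the number of states, so polynomially many bits of precision suffice. A final sum over all states gives the expectation.
\end{proof}

\section{Conclusions}

Branching preserves one half of Jackson's theory and destroys the other. Stability remains a matter of linear equations. The average queue size becomes PSPACE-complete to approximate, and the hardness holds for fair networks and a factor $2^{n^\epsilon}$. The same contrast appears with control. A static scheduler that minimizes the largest utilization can be found in polynomial time~\cite{BK}, but one that approximately minimizes the average queue size is PSPACE-hard to find.

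Our meters use feedback, and we do not know the complexity for acyclic networks. We also do not know whether branching can be confined to the external source, which would extend the result to Jackson networks with batch arrivals. For the optimum over arbitrary, non-static schedulers, Theorem~\ref{thm:main} gives only a lower bound on the complexity.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

The total rate of moves is at most $2\nu$. So (R1) fails with probability $O(\nu^2Rh)=O(R/\nu^2)$, which is $O(R^{-8})$.

For (R2), cut $[0,R]$ into blocks of length $R^4d_k/2$. Every interval of length $R^4d_k$ contains a block. Cut each block into $R/4$ pieces of length $2R^3d_k$. Whatever the past, with probability bounded below by a positive constant, token $k$ reaches a prescribed state in the first half of a piece and keeps it during the second half. So a given block fails for a given state with probability $e^{-\Omega(R)}$.

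For (R3), every interval of length $R/r$ contains one of the intervals $[iR/(4r),(i+3)R/(4r)]$ with $i\in\N$. The number of clock flips in such an interval is Poisson with mean $3L$, and $2L+1$ flips enclose $L$ complete ticks. Since $L\ge R$, a given interval fails with probability $e^{-\Omega(R)}$.

The two sums in (R3) are weighted sums of independent exponential variables. Their means are at most $1$ and at least $1-e^{-R/4}$, respectively. The largest weight and the sum of the squared weights are both at most $\eta\le R^{-3}$. By Bernstein's inequality, each sum deviates from its mean by more than $1/(4R)$ with probability $e^{-\Omega(R)}$. Except with probability $e^{-\Omega(R)}$, at most $2\nu R$ ticks begin by time $R$.

Thus (R2) and (R3) hold outside a union of $R^{O(m)}$ events, each of probability $e^{-\Omega(R)}$. As $m\le\log_2R$, this union has probability $O(R^{-8})$.\qed

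\subsection{Proof of Lemma~\ref{lem:family}}\label{app:family}

We use the following consequence of Minkowski's inequality. If $N$ is a random integer and each $Z_l$ has $4$-norm at most $z$ conditionally on $N$, then
\begin{equation}\label{eq:randomsum}
\Big\|\sum_{l=1}^NZ_l\Big\|_4\le z\norm{N}_4 .
\end{equation}
We call the queues in the samplers of nodes \emph{ordinary}, and we let $\hat A$ be their mean production matrix. A job crosses the sampler of node $i$ on average $B\Lambda/\mu_i$ times before it is replaced by its offspring. Hence $\hat A^*$ exists and its entries are at most $\Gamma$. A passage of a token's job through a sampler is called a \emph{round}.

\smallskip\noindent
\emph{Moments.}
Process the descendants of an ordinary job one at a time, and let $\vy$ be the vector of pending jobs. The quantity $\vy\hat A^*\vone^T$ starts at most at $\Gamma$. In each step it changes by at most $\Gamma$, and it decreases by $1$ in expectation. By Azuma's inequality, the number of descendants exceeds $t$ with probability at most $2e^{-t/\Gamma}$. So its $4$-norm is at most $\Gamma$.

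From any state, the expected number of rounds of a token is $\Lambda Q$ times its expected lifetime in $\F$, hence at most $\Gamma Q$. By the Markov property, the $4$-norm of this number is also at most $\Gamma Q$. A round consists of $B$ services and emits at most one ordinary job. So~\eqref{eq:randomsum} gives $\norm{Z}_4\le\Gamma Q$. The time $\tau$ at which a lone family dies out is at most the sum of its service times, so also $\norm{\tau}_4\le\Gamma Q$.

\smallskip\noindent
\emph{Inputs.}
Fix $T\ge1$ and a token. Let $s_0,s_1,\dots$ be its states in successive rounds, continued by dummy rounds after its death. Running this sequence at the jumps of an independent Poisson process $N'$ of rate $\Lambda Q$ gives exactly the token of $\F$. We couple the network and the fluid system in this way.

Let $N(t)$ be the number of rounds completed in the network by time $Ut$. The token's job never waits, so after the start chain its services form a Poisson process of rate $1$. By Doob's inequality, the maximal deviations of $N(t)$ and of $N'(t)$ from $\Lambda Qt$ on $[0,T]$ have expectation at most $\Gamma\sqrt{QT}$.

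For a node $i$ put $I_i(j):=\sum_{l<j}\alpha_i(s_l)/(\Lambda Q)$. Its increments are at most $1/Q$. The number of $i$-jobs emitted in the first $j$ rounds, divided by $Q$, differs from $I_i(j)$ by a martingale with increments at most $1/Q$. The amount that the token of $\F$ has poured into $i$ by time $t$ differs from $I_i(N'(t))$ by a martingale with jumps at most $1/Q$, which occur at rate $\Lambda Q$.

Let $\boldsymbol{e}(t)$ be $1/Q$ times the vector of jobs emitted by all tokens up to time $Ut$. Applying Doob's inequality again and summing over the tokens and nodes, we obtain
\begin{equation}\label{eq:input}
\E\sup_{t\le T}\Big\|\boldsymbol{e}(t)-\int_0^t\valpha\Big\|\le\Gamma\sqrt{T/Q}.
\end{equation}
Here and below, vectors indexed by nodes are extended by zeros to all ordinary queues.

\smallskip\noindent
\emph{Contents.}
Let $\hat\vx(t)$ be the vector of ordinary queue sizes at time $Ut$, divided by $Q$. Let $\hat\vl(t)$ be the vector of their idle times up to $Ut$, divided by $Q$. Then
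\[
\hat\vx(t)=\boldsymbol{e}(t)+\boldsymbol{m}(t)-tB\Lambda\vone(I-\hat A)+\hat\vl(t)(I-\hat A),
\]
where $\boldsymbol{m}$ is the compensated effect of the services. It is a martingale with jumps of size $O(1/Q)$ at rate at most $\Gamma Q$. So $\E\sup_{t\le T}\norm{\boldsymbol{m}(t)}\le\Gamma\sqrt{T/Q}$. A queue idles only when it is empty. Hence $\hat\vx$ is the reflection, with respect to $\hat A$, of the sum of the first three terms.

The reflection of $\int_0^t\valpha-tB\Lambda\vone(I-\hat A)$ with respect to $\hat A$ is the content $\vz$ of $\F$. Indeed, when node $i$ of $\F$ works at a fraction $\rho$ of its capacity, let the entry queue $i$ work at rate $\rho B\Lambda$, and let the other queues of its sampler pass on their inflow at once. This respects their capacity $B\Lambda$ and has the same net effect as node $i$. By uniqueness, it describes the reflection.

Now~\eqref{eq:input} and the Lipschitz property of the reflection give
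\[
\E\int_0^T\norm{\hat\vx(t)-\vz(t)}\,dt\le\Gamma\,T^{3/2}Q^{-1/2}.
\]
Beyond time $T$ we have
\[
\E\int_T^\infty\norm{\hat\vx(t)}\,dt\le\frac1T\,\E\Big[\frac ZQ\Big(\frac\tau U\Big)^2\Big]\le\frac\Gamma T .
\]
The same bound holds for $\vz$ by~\eqref{eq:crude}. The queues that are not ordinary hold at most one job per token, so they contribute at most $\Gamma/Q$ to $C_{\mathrm{fam}}/(UQ)$. Taking $T=Q^{1/5}$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:light}}\label{app:light}

The traffic equations are solved by $\theta$ times the expected numbers of jobs of each type in a family. These values are at most $\theta\,\E Z\le\Gamma Q^{-1/2}\le1/2$. This gives stability and the bound on the utilizations.

Attach to each job its service time and its offspring. For a family, let $S$ be the number of its jobs plus the sum of their service times. By Lemma~\ref{lem:family} and~\eqref{eq:randomsum} we have $\norm{S}_4\le\Gamma Q$.

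Consider a busy period of the network, from an arrival at the empty network until it is empty again. Let $D$ be its length, and let $Y$ be the integral of $\norm{\vx(t)}$ over it. Let $V$ be the length of the corresponding busy period of a single server that has the same arrivals and needs time $S$ for each family. A nonempty network works at rate at least $1$. So both $D$ and the number of jobs served in the network's busy period are at most $V$. Hence $Y\le V^2$.

We have $V=S+V_1+\dots+V_N$. Here $S$ belongs to the first family, $N$ is Poisson with mean $\theta S$ given $S$, and the $V_l$ are independent copies of $V$. Since $\theta\norm{S}_4\le\Gamma Q^{-1/2}$ is small, we have $\norm{N}_4\le1/2$. Applying~\eqref{eq:randomsum} to this recursion, truncated at increasing depths, gives $\norm{V}_4\le2\norm{S}_4\le\Gamma Q$.

Let $Y_1$ be the value that $Y$ would have without further arrivals. Then $\E Y_1=C_{\mathrm{fam}}$ and $Y_1\le V^2$. Moreover $Y=Y_1$ if $N=0$, and $\Pr(N>0)\le\theta\,\E S$. By the Cauchy--Schwarz inequality,
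\[
|\E Y-C_{\mathrm{fam}}|\le\norm{V}_4^2\sqrt{\theta\,\E S}\le\Gamma Q^{7/4}.
\]
The renewal-reward theorem gives $J_\theta=\E Y/(1/\theta+\E D)$. Therefore
\[
|J_\theta/\theta-\E Y|\le\theta\,\E D\,\E Y\le\Gamma Q^{3/2},
\]
and the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:converge}}\label{app:converge}

In this proof $\Gamma_0$ denotes a polynomial in the parameters named in the lemma, possibly different at each occurrence. For a state $\vx$ put $\vw:=\vx A^*$. Since $(I-A)A^*=I$, a step from a state with $x_i>0$ changes $w_i$ by $-(\mu_i-\lambda_i)$ in expectation.

\smallskip\noindent
\emph{A moment bound.}
Put $s_i:=(\vone A^*)_i$ and $V:=\max_iw_i/s_i$. This is the Lyapunov function of~\cite{BK}. It satisfies $\norm{\vx}\le\Gamma_0V$, and a step changes each $w_i/s_i$ by at most $K+1$. If $x_i=0$, then
\[
w_i=\sum_jw_jA_{ji}\le V\sum_js_jA_{ji}=V(s_i-1).
\]
Let $\Psi:=\sum_i\exp(\gamma w_i/s_i)$, where $\gamma=1/\Gamma_0$ is sufficiently small. By Taylor expansion, one step multiplies the expectation of each summand with $x_i>0$ by at most $1-1/\Gamma_0$. Each summand with $x_i=0$ is at most $e^{-\gamma V/s_i}\Psi$, and it at most doubles.

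Hence there is $V_0\le\Gamma_0$ with the following property. From a state with $V\ge V_0$, one step multiplies the expectation of $\Psi$ by at most $1-1/\Gamma_0$. From any other state, one step leads to $\Psi\le2ne^{\gamma V_0}$. So $\E\Psi\le\Gamma_0e^{\gamma V_0}$ at all times, and by Fatou's lemma also under $\pi$. It follows that $\pi(V>V_0+u)\le\Gamma_0e^{-\gamma u}$ for $u\ge0$, and therefore
\begin{equation}\label{eq:second}
\sum_{\vx}\pi(\vx)\norm{\vx}^2\le\Gamma_0 .
\end{equation}

\smallskip\noindent
\emph{Coupling.}
Run a stationary copy $\vx^*[t]$ with the same selections and productions as $\vx[t]$. The difference $\vy:=\vx^*-\vx$ stays nonnegative. It can change only in a step that selects a queue $i$ with $x_i=0<y_i$; call such a step \emph{special}. A special step decreases $\vy A^*\vone^T$ by $1$ in expectation. By~\eqref{eq:second}, the expected total number of special steps is therefore at most $\Gamma_0$.

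Let $k:=\lfloor\sqrt t\rfloor$, and cut the first $k^2$ steps into $k$ windows of length $k$. One of these windows contains a special step with probability at most $\Gamma_0/k$. Fix this window. By the drift of $w_i$ and by~\eqref{eq:second}, the expected time from its start until $x_i^*=0$ is at most $\Gamma_0$. So, except with probability $\Gamma_0/k$, each queue of $\vx^*$ is empty at some time in the window.

When $x_i^*=0$ we have $y_i=0$. Thus, if in addition the window has no special step, then $\vy=\vzero$ throughout the window, and hence forever after. This shows $\Pr(\vy[t]\ne\vzero)\le\Gamma_0/k$. By the Cauchy--Schwarz inequality and~\eqref{eq:second},
\[
0\le J(\Net)-\E\norm{\vx[t]}
\le\Big(\E\norm{\vx^*[t]}^2\cdot\Pr(\vy[t]\ne\vzero)\Big)^{1/2}
\le\Gamma_0\,t^{-1/4}.
\]
This proves the lemma.\qed

\end{document}
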